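# A note on the rate of $k$-NN retrieval outside the memory support

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a query outside the memory support, the $k$-NN retriever studied by Biau and Boyer converges to the label law at the nearest support point, when that point is unique. We determine how fast, for Euclidean retrieval, Lipschitz labels, and memory laws giving mass at least of order $r^m$ to balls of radius $r$ centered on the support. For Gaussian-perturbed queries and integer $m$ below the ambient dimension, the worst-case rate of optimally tuned $k$-NN is $n^{-1/(2m+2)}$, against $n^{-1/(m+2)}$ on the support. The minimax rate is $n^{-1/\max(2m,m+2)}$, and retrieving twice attains it. For a fixed memory law and almost every fixed query, this doubling of the dimension cannot persist. The supremum of the effective dimensions that can be sustained over all memory sizes is $m+m^2/4$ for $1\le m\le2$, and $2m-1$ for $m\ge2$.

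## 1. Introduction

Biau and Boyer (2026) model retrieval-augmented generation by a gate between a frozen language model and a $k$-nearest neighbor retriever. Their model allows queries to leave the support $S$ of the memory. Their Proposition 6(ii) states that, if a query $x\notin S$ has a unique nearest point $u_x\in S$ at which the label law is continuous, the retriever converges to that label law. On the support they prove a finite-sample bound, but off the support they give only the limit. This note asks how far that limit theorem can be made quantitative.

On the support, $k$-NN rates are governed by the mass of small balls, and hence by an intrinsic dimension $m$ (Györfi et al., 2002; Kpotufe, 2011). Analyses of covariate shift also rely on the memory mass of small balls around the query (Kpotufe and Martinet, 2021; Viel, 2026). Here that mass is zero. Liao et al. (2024) observe, for a Gaussian memory, that the nearest neighbor spreads out as the query recedes.

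The closest mathematical result is due to Chazal, Cohen-Steiner and Mérigot (2010). They show that the projection onto a compact set, viewed in $L^1$ of a bounded region, is $1/2$-Hölder in the set for the Hausdorff distance, and that this exponent is optimal. Our first upper bound, Proposition 1, is a pointwise variant of their square root, and we claim no novelty for that idea.

We make two contributions. The first is a pair of sharp lower bounds, for $k$-NN with every $k$ and for arbitrary retrievers. For Gaussian-perturbed queries and integer $m<d$, they show that $k$-NN behaves in the worst case as in dimension $2m$, and that it is never minimax optimal (Theorem 2).

The second concerns the setting of the original proposition, where the memory law and the query are fixed and $n$ grows. There the square root cannot be tight at all scales. At almost every query, the effective dimension returns infinitely often to at most $m_\circ+o(1)$, where

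$$
m_\circ=\max_{0\le s\le1}\{m(1+s)-s^2\}=
\begin{cases}m+m^2/4,&1\le m\le2,\\ 2m-1,&m\ge2\end{cases}
\tag{1}
$$

(Theorem 3). Neither $m_\circ$ nor $2m$ can be lowered (Theorem 4). Proofs are in Appendix A.

## 2. Model setup

The memory consists of i.i.d. pairs $(U_i,V_i)_{i\le n}$ in $\mathbb R^d\times\{1,\dots,C\}$, with $d,C\ge2$. We write $Q$ for the law of $U_1$, $S$ for its support, and $q(y\mid u)$ for the conditional label law. The norm is Euclidean and balls are closed. "Almost every query" refers to Lebesgue measure.

**Memory laws.** For real $m\ge1$ and $a,L>0$, let $\mathscr P(m,a,L)$ be the class of laws such that $S\subset B(0,1)$, each $q(y\mid\cdot)$ is $L$-Lipschitz on $S$, and

$$
Q(B(u,r))\ge ar^m\qquad(u\in S,\ 0<r\le1).
\tag{2}
$$

This is the usual standardness condition of set estimation. No smoothness is required of $S$.

**Retrievers.** Let $U_{(j)}(x)$ be the $j$-th nearest memory input to $x$, with ties broken by index, and let $V_{(j)}(x)$ be its label. The $k$-NN retriever and the *two-step retriever* are

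$$
\hat r^{(k)}_y(x)=\frac1k\sum_{j=1}^k\mathbf 1_{\{V_{(j)}(x)=y\}},
\qquad
\tilde r^{(k)}(x)=\hat r^{(k)}\big(U_{(1)}(x)\big).
$$

The second uses the top hit as a new query. It is a simple form of pseudo-relevance feedback, and is essentially the denoised 1-NN rule that Xue and Kpotufe (2018) introduced for computational reasons.

**Risk.** When $x$ has a unique nearest point $u_x\in S$, put

$$
\mathscr R_{n,k}(x)=\mathbb E\max_y\big|\hat r^{(k)}_y(x)-q(y\mid u_x)\big|,
\qquad
\mathscr R_n^\star(x)=\min_{1\le k\le n}\mathscr R_{n,k}(x).
$$

Define $\tilde{\mathscr R}_{n,k}(x)$ likewise from $\tilde r^{(k)}$. These risks measure the distance to the limiting retriever. The discrepancy between that limit and the true label law of the query does not depend on $n$, and is not studied here.

For $x\in S$, the classical bound is $\mathscr R_n^\star(x)=O(n^{-1/(m+2)})$. Accordingly, we say that a rate $n^{-1/(\mu+2)}$ has *effective dimension* $\mu$.

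**Caps.** Define the gap and the cap of depth $t$ by

$$
g_x(u)=\|x-u\|^2-d(x,S)^2,\qquad S_x(t)=\{u\in S:g_x(u)\le t\}.
$$

Retrieval at $x$ selects the $k$ inputs with the smallest gaps. The *radius* of a cap is the largest distance from $u_x$ to one of its points.

## 3. Worst-case rates and dimension doubling

A cap of depth $t$ contains the part of $S$ within distance of order $t$ of $u_x$. At a typical query, its radius is at most of order $\sqrt t$. These two facts give the following bounds.

**Proposition 1 (Square-root bound).** *For each law in $\mathscr P(m,a,L)$ there is a function $M:\mathbb R^d\to[1,\infty]$ such that the integral of $\sqrt M$ over any unit cube is bounded by a constant depending only on $d$. If $M(x)<\infty$, then $u_x$ is unique and, for $1\le k\le n$,*

$$
\begin{aligned}
\mathscr R_{n,k}(x)&\le k^{-1/2}+K\sqrt{M(x)(1+\|x\|)}\;(k/n)^{1/(2m)},\\
\tilde{\mathscr R}_{n,k}(x)&\le k^{-1/2}+K(k/n)^{1/m}+K\sqrt{M(x)(1+\|x\|)}\;n^{-1/(2m)},
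\end{aligned}
$$

*where $K$ depends only on $d,m,a,L$.*

Now fix $\sigma>0$ and let $X=U+\sigma Z$, where $U\sim Q$, the standard Gaussian vector $Z$, and the memory are independent. Apart from a renormalization, this is the perturbation used in the digits experiment of Biau and Boyer.

**Theorem 2 (Exact worst-case rates).** *Let $m\in\{1,\dots,d-1\}$, and let $\mathscr P=\mathscr P(m,a,L)$ with $a$ below a positive constant depending on $d$. Up to constants depending only on $d,a,L,\sigma$:*

*(i) For all $1\le k\le n$,*

$$
\sup_{\mathscr P}\mathbb E\,\mathscr R_{n,k}(X)\asymp k^{-1/2}+(k/n)^{1/(2m)}.
$$

*The minimum over $k$ is therefore of order $n^{-1/(2m+2)}$.*

*(ii) With the infimum taken over all measurable functions of the memory and the query,*

$$
\inf_{\hat r}\sup_{\mathscr P}\mathbb E\max_y\big|\hat r_y(X)-q(y\mid u_X)\big|\asymp n^{-1/\max(2m,\,m+2)}.
$$

*The two-step retriever with $k=\lceil n^{2/(m+2)}\rceil$ attains this rate.*

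*The lower bounds already hold when $Q$ is the uniform law on an $m$-dimensional cube, lifted to the graph of a $1$-Lipschitz function.*

Plain $k$-NN needs $k$ points in a thin cap. The two-step retriever needs only one, and collects its labels from a ball. For $m\le2$ this restores the on-support rate. For $m\ge3$ no method restores it, because locating $u_x$ is then harder than estimating the labels near $u_x$.

## 4. Asymptotic analysis at a fixed query

The laws used in Theorem 2 depend on $n$ and are rough at a single scale. One might expect a law that is rough at every scale to have effective dimension $2m$ for all $n$. At almost every query, this is impossible.

**Theorem 3 (Doubling cannot persist).** *Let $m\ge1$ and $\varepsilon>0$. There is $J=J(m,\varepsilon)$ with the following property. For every law in $\mathscr P(m,a,L)$, almost every $x\in\mathbb R^d$, and every sufficiently large $N$ (depending on the law and on $x$), some $n\in[N,N^J]$ satisfies*

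$$
\mathscr R^\star_n(x)\le n^{-1/(m_\circ+2+\varepsilon)}.
$$

**Interpretation.** The following informal count explains (1). Suppose that, at every scale $h$, caps of radius $h$ have depth $h^{1+s}$. Moving a typical query by $h^s$ then moves its nearest point by $h$, so the nearest points form a set of dimension at least $s$. A cap of radius $h$ thus contains about $h^{-s^2}$ of them at mutual distance $h^{1+s}$. By (2), each contributes mass of order at least $h^{m(1+s)}$.

Thin caps at a fine scale therefore force extra mass into caps at a coarser scale. The proof makes this precise without assuming self-similarity. The next result shows that nothing is lost in the exponent.

**Theorem 4 (Both exponents are sharp).** *Let $m\ge1$, $d\ge2$, $L>0$ and $\varepsilon\in(0,1)$. For each statement below, there are constants $a,c>0$, a law in $\mathscr P(m,a,L)$, and a set $E\subset\mathbb R^d\setminus S$ of positive Lebesgue measure such that every $x\in E$ has a unique nearest point and satisfies the statement.*

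*(i) **All memory sizes.** For all $1\le k\le n$,*

$$
\mathscr R_{n,k}(x)\ge c\big(k^{-1/2}+(k/n)^{1/(m_\circ-\varepsilon)}\big).
$$

*In particular, $\mathscr R_n^\star(x)\ge c\,n^{-1/(m_\circ+2-\varepsilon)}$ for every $n$.*

*(ii) **A subsequence.** Along an infinite sequence of $n$ not depending on $x$,*

$$
\mathscr R_n^\star(x)\ge c\,n^{-1/(2m+2-\varepsilon)}.
$$

These lower bounds allow $k$ to be tuned with knowledge of both the law and the query. The examples have atoms. We do not determine whether $m_\circ$ remains sharp when a matching upper bound is added to (2).

The table lists the values of $\beta$ in the rates $n^{-1/\beta}$.

| | $m=1$ | $m=2$ | integer $m\ge3$ |
|---|---|---|---|
| $k$-NN on the support | $3$ | $4$ | $m+2$ |
| Minimax, Gaussian-perturbed queries ($m<d$) | $3$ | $4$ | $2m$ |
| $k$-NN at a.e. query, guaranteed infinitely often (up to $\varepsilon$) | $13/4$ | $5$ | $2m+1$ |
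| $k$-NN at a.e. query, guaranteed for all $n$ | $4$ | $6$ | $2m+2$ |

## 5. Consequences for trust and discordance

Recall the trust weight, hard gate and discordance variation of Biau and Boyer:

$$
w_{\rm fact}(x)=\frac1k\sum_{j=1}^ke^{-\|x-U_{(j)}(x)\|^2},\qquad
\lambda^\star=\mathbf 1_{\{\ell(\hat r^{(k)})+\zeta(1-w_{\rm fact})<\ell(p_{\rm LM})\}},
$$

$$
\Delta\mathscr H=\lambda^\star w_{\rm fact}\,\big(\hat r^{(k)}_{y_r}-p_{\rm LM}(y_r\mid x)\big).
$$

Here $p_{\rm LM}$ is the language model, $\zeta\ge0$ is the penalty, $y_r$ is the retriever's modal label, and $\ell$ is cross-entropy under the true label law at $x$. Put $w_\infty=e^{-d(x,S)^2}$ and $r_\infty=q(\cdot\mid u_x)$.

**Corollary 5 (Rate of the discordance variation).** *Let $C=2$, take a law in $\mathscr P(m,a,L)$, and fix $x$ with $M(x)<\infty$. Suppose that $r_\infty$ has positive entries and a unique mode $y_\infty$, and that $\ell(r_\infty)+\zeta(1-w_\infty)<\ell(p_{\rm LM})$. Set*

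$$
\Delta\mathscr H_\infty=w_\infty\big(r_\infty(y_\infty)-p_{\rm LM}(y_\infty\mid x)\big).
$$

*Then, uniformly in $1\le k\le n$, we have $\mathbb E|w_{\rm fact}-w_\infty|=O((k/n)^{1/m})$ and*

$$
\mathbb E|\Delta\mathscr H-\Delta\mathscr H_\infty|=w_\infty\mathscr R_{n,k}(x)+O\big(k^{-1}+(k/n)^{1/m}\big).
$$

In the example of Theorem 4(i) with $\varepsilon<m_\circ-m$, the remainder is negligible as $k\to\infty$ and $k/n\to0$. Whenever the limiting gate strictly prefers retrieval, the discordance variation therefore inherits the slow rate. The trust weight converges polynomially faster, so its stabilization does not show that the retrieved labels have stabilized.

## Appendix A. Proofs

The positive constants $c,K$ may change from line to line. They never depend on $n$, $k$, or a scale parameter.

### A.1. Proof of Proposition 1

**Geometry.** The function

$$
f(x)=\max_{u\in S}\big(\langle x,u\rangle-\tfrac12\|u\|^2\big)
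$$

is convex and $1$-Lipschitz, and the maximizers are the nearest points to $x$. With $e_1,\dots,e_d$ the coordinate vectors, define

$$
\omega_x(w)=\max_{i\le d}\frac{f(x+we_i)+f(x-we_i)-2f(x)}{w},\qquad
M(x)=1+\sup_{0<w\le1}\frac{\omega_x(w)}w.
$$

Let $\psi_i$ be the right partial derivative of $f$ in direction $e_i$. It is Borel, takes values in $[-1,1]$, and is nondecreasing along $e_i$. By convexity,

$$
\omega_x(w)\le\max_i\big(\psi_i(x+we_i)-\psi_i(x-we_i)\big).
\tag{3}
$$

The Hardy–Littlewood inequality states that, for a finite measure $\mu$ on $\mathbb R$, the set $\{s:\sup_w\mu([s-w,s+w])/w>T\}$ has length at most $6\mu(\mathbb R)/T$. Apply it to $d\psi_i$ on each line parallel to $e_i$. By Fubini's theorem, $\{M>1+T\}$ has volume at most $K/T$ in any unit cube. This gives the stated integrability of $\sqrt M$.

Let $u_x$ be any nearest point to $x$, and let $u\in S$. For every $z$,

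$$
f(x+z)\ge f(x)+\langle z,u\rangle-\tfrac12g_x(u),\qquad f(x-z)\ge f(x)-\langle z,u_x\rangle.
$$

Adding these inequalities and maximizing over $z=\pm we_i$ gives

$$
\|u-u_x\|\le\sqrt d\,\Big(\omega_x(w)+\frac{g_x(u)}{2w}\Big).
\tag{4}
$$

Suppose $M(x)<\infty$. If $g_x(u)=0$, letting $w\to0$ shows that $u=u_x$. Otherwise take $w=\sqrt{g_x(u)/M(x)}$ if this is at most one, and use $\|u-u_x\|\le2$ if it is not. In all cases,

$$
\|u-u_x\|\le2\sqrt{d\,M(x)\,g_x(u)}.
\tag{5}
$$

**Sampling.** Let $R_k$ be the distance from $u_x$ to its $k$-th nearest memory input. By (2) and $\operatorname{diam}S\le2$, the $v$-quantile of $\|U_1-u_x\|$ is at most $2(v/a)^{1/m}$. The $k$-th of $n$ uniform order statistics has mean $k/(n+1)$. Jensen's inequality thus gives $\mathbb ER_k\le K(k/n)^{1/m}$.

Let $G_k$ be the $k$-th smallest gap in the memory. Since $g_x$ is $2(1+\|x\|)$-Lipschitz on $S$,

$$
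\mathbb EG_k\le2(1+\|x\|)\,\mathbb ER_k\le K(1+\|x\|)(k/n)^{1/m}.
\tag{6}
$$

Both retrievers select their $k$ indices from the inputs alone. Given the inputs, the variances of their coordinates sum to at most $1/k$. Each risk is therefore at most $k^{-1/2}$ plus $L$ times the expected largest distance from $u_x$ to a selected input.

For $\hat r^{(k)}$, this distance is at most $2\sqrt{dM(x)G_k}$ by (5). For $\tilde r^{(k)}$, put $\delta=\|U_{(1)}(x)-u_x\|\le2\sqrt{dM(x)G_1}$. At least $k$ inputs lie within $R_k+\delta$ of $U_{(1)}(x)$, so the selected inputs lie within $R_k+2\delta$ of $u_x$. Both bounds now follow from (6) and Jensen's inequality. ∎

### A.2. Proof of Theorem 2

The density of $X$ is at most $K\exp(-(\|x\|-1)_+^2/(2\sigma^2))$. Integrating Proposition 1 cube by cube proves the upper bounds. The lower bounds use the following lemma, which is needed again in A.4.

**Lemma 6 (Noise and bias).** *Suppose that $q(1\mid\cdot)\in[1/4,3/4]$ on $S$, and that $u_x$ is unique.*

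*(i) $\mathscr R_{n,k}(x)\ge ck^{-1/2}$ for a universal $c>0$.*

*(ii) Suppose that $q(1\mid u)-q(1\mid u_x)$ does not change sign on $S$, and has absolute value at least $\delta$ on a Borel set $A$. If a Borel set $A_0\subset A\cap S_x(t)$ satisfies $Q(A_0)+Q(S_x(t)\setminus A)\le k/(2n)$, then*

$$
\mathscr R_{n,k}(x)\ge\delta\,nQ(A_0)/(2k).
$$

*Proof.* (i) Given the inputs, the centered version $\xi$ of $\hat r_1^{(k)}(x)$ satisfies $\mathbb E\xi^2\ge3/(16k)$ and $\mathbb E\xi^4\le3/k^2$. Hölder's inequality gives $\mathbb E|\xi|\ge ck^{-1/2}$. Moreover, $\mathbb E|\xi|\le2\mathbb E|\xi+b|$ for every constant $b$.

(ii) Let $N_0$ and $N_1$ count the inputs in $A_0$ and in $S_x(t)\setminus A$. Either all inputs in the cap are selected, or all selected inputs are in the cap. In both cases, at least $N_0\mathbf 1_{\{N_0+N_1\le k\}}$ selected inputs lie in $A$. By Markov's inequality, the expectation of this number is at least

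$$
nQ(A_0)\,\mathbb P\big(\mathrm{Bin}(n-1,k/(2n))\le k-1\big)\ge nQ(A_0)/2.
$$

The sign condition turns this into the claimed lower bound on $|\mathbb E\hat r_1^{(k)}(x)-q(1\mid u_x)|$. ∎

**The supports.** We construct bounded supports, to be shrunk into $B(0,1)$ by a factor depending only on $d$. On a fixed bounded set, the density of $X$ is bounded below uniformly over $\mathscr P$. It therefore suffices to bound from below the Lebesgue integral of the risk over a bounded set of queries.

Let $1/h$ be a large even integer, let $\Lambda=h\mathbb Z^m\cap[0,1]^m$, and put $\tau=mh^2<h/4$. Call $\nu\in\Lambda$ *odd* if $\nu_1/h$ is odd. Declare each odd point either *sharp* or *blunt*, and all other points sharp.

For $s\in[0,1]^m$, put $z(s)=d(s,\Lambda)$, except that $z(s)=\tau$ within distance $\tau$ of a blunt point. The function $z$ is $1$-Lipschitz. Let $Q$ be the law of $u(s)=(s,-z(s),0)\in\mathbb R^d$ for uniform $s$. It satisfies (2) with a constant depending only on $d$. Use only labels $1$ and $2$, with

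$$
q(1\mid u(s))=\tfrac12+c_0\,d(s_1,2h\mathbb Z),
$$

where $c_0=c_0(d,L)>0$ is small.

**The queries.** For odd $\nu$, let

$$
E_\nu=\big(\nu+\tfrac h4e_1+[-\tfrac h{16},\tfrac h{16}]^m\big)\times[1,2]\times[0,1]^{d-m-1}.
$$

These sets are disjoint and have total volume at least $c$. Fix $x\in E_\nu$, and let $x'$ denote its first $m$ coordinates.

The lattice point closest to $x'$ is $\nu$, and the second closest is $\nu^+=\nu+he_1$. Indeed, moving from $\nu$ to $\nu^+$ increases the squared distance by at most $5h^2/8$, whereas any other move increases it by at least $7h^2/8$. Also, $\|x'-\nu^+\|^2\le\tau$.

Up to an additive constant, $\|x-u(s)\|^2$ equals

$$
\Phi(s)=\|x'-s\|^2+2x_{m+1}z(s)+z(s)^2.
$$

A minimizer $s$ has $\Phi(s)\le\Phi(\nu^+)\le\tau$. Hence $z(s)\le\tau/2$, and $s$ is at distance $z(s)$ from a sharp point $\nu'$. If $z(s)>0$, then $\|x'-s\|<1$ gives

$$
\Phi(\nu')\le(\|x'-s\|+z(s))^2<\Phi(s),
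$$

a contradiction. So $u_x=u(\nu)$ if $\nu$ is sharp, and $u_x=u(\nu^+)$ if $\nu$ is blunt. The corresponding values of $q(1\mid u_x)$ are $1/2+c_0h$ and $1/2$.

**Lower bound in (i).** Make every point sharp, so that $q(1\mid\cdot)$ is maximal at $u_x$. The cap $\{\Phi\le2\tau\}$ lies in $\{\|s-x'\|\le\sqrt{2m}\,h,\ z(s)\le\tau\}$. It is thus covered by boundedly many balls of radius $\tau$, and has mass at most $Kh^{2m}$.

The cap contains $A=A_0=\{u(s):\|s-\nu^+\|\le\tau/8\}$. This set has mass at least $ch^{2m}$, and on it $q(1\mid\cdot)\le1/2+c_0h/2$. Choose $h\asymp(k/n)^{1/(2m)}$ small enough that $Kh^{2m}\le k/(2n)$. Lemma 6 gives $\mathscr R_{n,k}(x)\ge c(k^{-1/2}+h)$ on every $E_\nu$.

**Lower bound in (ii).** We use Assouad's method (Tsybakov, 2009, Chapter 2). Changing the status of one odd point changes the law of the whole memory by at most $Knh^{2m}$ in total variation. Choose $h\asymp n^{-1/(2m)}$ so that this is at most $1/2$, and draw the statuses independently and uniformly.

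For $x\in E_\nu$, condition on all statuses except that of $\nu$. The two possible targets differ by $c_0h$, so every retriever has average error at least $c_0h/4$ at $x$. Integrating over the sets $E_\nu$ gives the lower bound $cn^{-1/(2m)}$.

The bound $cn^{-1/(m+2)}$ is the classical one. Take $z\equiv0$, so that $u_x=(x',0)$ for $x'\in[0,1]^m$. On each cell $I$ of the grid of side $h$, set $q(1\mid u(s))=1/2\pm c_0d(s,\partial I)$. Changing one sign moves the target by order $h$ on a fixed fraction of that cell. The Kullback–Leibler divergence between the two laws of the memory is at most $Knh^{m+2}$. Pinsker's inequality and the same averaging, with $h\asymp n^{-1/(m+2)}$, complete the proof. ∎

### A.3. Proof of Theorem 3

We keep the notation of A.1. The key lemma says that, at almost every query, one nearby jump of the projection forces many distinct projections in each larger neighborhood.

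**Lemma 7 (Branching).** *For almost every $x$, the following holds for all large integers $j$ and all powers of two $w,w'$ with $2^{-2j}\le w'\le w\le1$. If $\omega_x(w')\ge2^{-j}$, then $S$ contains more than $w/(w'j^4)$ points at mutual distance at least $2^{-j}$, each of which is a nearest point to some query in $B(x,w)$.*

*Proof.* Fix $j\ge2$, the numbers $w,w'$, and a coordinate $i$. Put $H=w/(w'j^4)$. Call $x$ *bad* if

$$
\psi_i(x+w'e_i)-\psi_i(x-w'e_i)\ge2^{-j},
$$

while every $2^{-j}$-separated subset of $\{\psi_i(x+ze_i):z\in w'\mathbb Z,\ |z|\le w\}$ has at most $H$ elements. The bad set is Borel. It is empty if $H<1$, so we may assume $w\ge16w'$.

Identify a line parallel to $e_i$ with $\mathbb R$, and let $I$ be an interval of length $w/2$ on it. Choose a maximal $3w'$-separated family $s_1<\dots<s_p$ of bad points in $I$. For each $l$, choose

$$
z_l\in(s_1+w'\mathbb Z)\cap[s_l-2w',s_l-w'].
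$$

Then $|z_l-s_1|\le w$ and $z_{l+1}\ge s_l+w'$. Monotonicity gives $\psi_i(z_{l+1})-\psi_i(z_l)\ge2^{-j}$. Since $s_1$ is bad, $p\le H$. By maximality, the bad points of $I$ have total length at most $6w'H=12|I|/j^4$.

By Fubini's theorem, the bad set has volume at most $12/j^4$ in each unit lattice cube. For each $j$ there are at most $d(2j+1)^2$ triples $(i,w,w')$. The Borel–Cantelli lemma shows that almost every $x$ is bad for only finitely many $j$.

For such an $x$ and large $j$, suppose that $\omega_x(w')\ge2^{-j}$. By (3), some $\psi_i$ takes more than $H$ values on $B(x,w)$ that are $2^{-j}$-separated. Danskin's formula for the directional derivative of a maximum states that $\psi_i(x')$ is the largest $i$-th coordinate of a nearest point to $x'$. The corresponding nearest points prove the lemma. ∎

Fix $x$ satisfying Lemma 7 and $M(x)<\infty$. Constants may now depend on $x$. For $j\ge1$, define

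$$
b(j)=\min\{b\in\mathbb Z_{\ge0}:\omega_x(2^{-b})\le2^{-j}\},\qquad j'=j+b(j).
$$

Since $\omega_x(w)\le M(x)w$, we have $b(j)\le j+K$. Let $\Gamma_j=S_x(D2^{-j'})$, with $D=3+\|x\|$. By (4) with $w=2^{-b(j)}$, the cap $\Gamma_j$ has radius at most $K2^{-j}$.

**Mass of the cap.** We claim that, for large $j$,

$$
Q(\Gamma_j)\ge c\,j^{-4}\,2^{-mj'+b(j')-b(j)}.
\tag{7}
$$

Fix an integer $b_0$ with $2^{b_0}\ge2\sqrt d$, and let $w=2^{-b(j)-b_0}$. If $u$ is a nearest point to $x+z$ with $\|z\|\le w$, then

$$
g_x(u)\le2\langle z,u-u_x\rangle\le2w\|u-u_x\|.
$$

Inserting this in (4) at scale $2^{-b(j)}$ gives $\|u-u_x\|\le2\sqrt d\,2^{-j}$, and hence $g_x(u)\le2\cdot2^{-j'}$.

Put $w'=2^{1-b(j')}$. For large $j$ we have $w'\ge2^{-2j'}$ and $j'\le3j$. If $w'\le w$, the minimality of $b(j')$ gives $\omega_x(w')>2^{-j'}$. Lemma 7, applied at level $j'$, then provides at least

$$
\frac{w}{w'(j')^4}\ge c\,j^{-4}\,2^{b(j')-b(j)}
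$$

points of $S_x(2\cdot2^{-j'})$ at mutual distance at least $2^{-j'}$. If $w'>w$, the left side is less than one, and the single point $u_x$ suffices.

The balls of radius $2^{-j'}/3$ around these points are disjoint. Their intersections with $S$ lie in $\Gamma_j$, by the Lipschitz bound on $g_x$. Now (2) gives (7).

**Choice of a scale.** Write $s=b(j)/j$ and $s'=b(j')/j'$. Since $0\le s\le1+K/j$, equations (7) and (1) yield

$$
\begin{aligned}
-\frac{\log_2Q(\Gamma_j)}{j}
&\le m(1+s)-s^2+(1+s)(s-s')+o(1)\\
&\le m_\circ+(1+s)(s-s')+o(1).
\end{aligned}
\tag{8}
$$

Let $p=\lceil24/\varepsilon\rceil$. Starting from $j_0=\lceil\log_2N\rceil$, iterate the map $j\mapsto j'$ for $p$ steps. For large $N$, all the ratios $b(j)/j$ lie in $[0,2]$. The differences $s-s'$ telescope, so one of them is at most $2/p$. By (8), some $j\in[j_0,3^pj_0]$ satisfies

$$
Q(\Gamma_j)\ge v:=2^{-j(m_\circ+\varepsilon/2)}.
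$$

Take $k=4^j$ and $n=\lceil2k/v\rceil$. Then $N\le n\le N^J$ for a suitable $J(m,\varepsilon)$. By Chebyshev's inequality, $\Gamma_j$ contains at least $k$ inputs, except on an event of probability at most $2/k$. Therefore

$$
\mathscr R_{n,k}(x)\le k^{-1/2}+LK2^{-j}+2/k\le Kn^{-1/(m_\circ+2+\varepsilon/2)}.
$$

For large $N$ this is at most $n^{-1/(m_\circ+2+\varepsilon)}$. ∎

### A.4. Proof of Theorem 4

We work in the plane, since additional query coordinates do not change the gaps. The support will lie in $B(0,3)$, and is shrunk by a factor $3$ at the end.

**A concave arc.** Fix $s\in(0,1)$ and put $\theta=2^{-1/s}<1/2$. Let $l_{-1}=l_0=1$ and $0<l_{j+1}\le\theta l_j$ for $j\ge0$. Starting from $[0,1]$, keep in each interval of level $j$ its two end subintervals of length $l_{j+1}$. This defines a Cantor set $\mathscr C$.

Let $F$ be the continuous distribution function giving mass $2^{-j}$ to each interval of level $j$. Put

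$$
\varphi(\alpha)=\int_0^\alpha F,\qquad\gamma(\alpha)=(\alpha,-\varphi(\alpha)),\qquad 0\le\alpha\le1.
$$

Define also

$$
t_j=2^{-j}l_j,\qquad p_j=\min\{p\ge0:l_p\le t_j\},\qquad v_j=2^{p_j-j}t_j^m.
$$

Let $i>j$. If $p_i>p_j$, then $t_i<l_{p_i-1}\le\theta^{p_i-1-p_j}t_j$. In all cases, therefore, $2^{p_i-p_j}\le2(t_j/t_i)^s$, and

$$
2^{i-j}v_i\le2\,(t_i/t_j)^{m-s}v_j\le2\cdot4^{-(i-j)(m-s)}v_j.
\tag{9}
$$

Since $p_j$ is nondecreasing, we also have

$$
v_{j-1}\le2\,(2l_{j-1}/l_j)^m\,v_j\qquad(j\ge1).
\tag{10}
$$

**The memory law.** To each interval $I$ of level $j\ge0$, with midpoint $\alpha_I$, attach the vertical segment

$$
\{\gamma(\alpha_I)-ze_2:0\le z\le l_{j-1}\}.
$$

Give it the measure $mz^{m-1}dz$, together with an atom of mass $v_j$ at its top. By (9) and $2\theta^m<1$, the total mass lies between $1$ and a constant depending on $m$ and $s$. Let $Q$ be the normalized measure. Its support $S$ is the union of $\gamma(\mathscr C)$ and the segments.

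To verify (2), let $0<r\le1$ and consider three cases.

- If $u\in\gamma(\mathscr C)$, choose $j$ with $l_j<r\le l_{j-1}$. Then $B(u,2r)$ contains the top portion of length $r$ of a segment of level $j$, which has mass at least $cr^m$.
- If $u$ lies on a segment of length at least $r$, a subsegment of length $r$ containing $u$ has mass at least $cr^m$, because $m\ge1$.
- If $u$ lies on a shorter segment, it is within $2r$ of $\gamma(\mathscr C)$, and the first case applies at that nearby point.

Thus $Q(B(u,4r))\ge cr^m$ throughout $S$, which gives (2).

Use only labels $1$ and $2$, with $q(1\mid u)=2/3+c_0\,d(u_1,\mathscr C)$ for a small $c_0>0$. This function attains its minimum $2/3$ on $\gamma(\mathscr C)$. On the union $A_j$ of the segments of level at most $j$, it exceeds $2/3$ by at least $c_0(1/2-\theta)l_j$.

**The queries.** Let $E$ be the compact set of points

$$
x=\gamma(\alpha)+\eta\,(F(\alpha),1),\qquad\alpha\in\mathscr C,\quad x_2=\eta-\varphi(\alpha)\in[1,2].
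$$

In particular, $1\le\eta\le3$. The section of $E$ at height $x_2$ is $T(\mathscr C)$, where $T(\alpha)=\alpha+(x_2+\varphi(\alpha))F(\alpha)$. The map $T$ is continuous and strictly increasing, and $T-F$ is nondecreasing. The section therefore has length $\int_{\mathscr C}dT\ge\int_{\mathscr C}dF=1$. So $E$ has positive area.

For $x\in E$ and $u=\gamma(\alpha')-ze_2\in S$, direct expansion gives

$$
\|x-u\|^2-\|x-\gamma(\alpha)\|^2=\|u-\gamma(\alpha)\|^2+2\eta\,\big(z+D(\alpha')\big),
\tag{11}
$$

where $D(\alpha')=\int_\alpha^{\alpha'}(F-F(\alpha))\ge0$. Hence $\gamma(\alpha)$ is the unique nearest point to $x$, and (11) equals $g_x(u)$.

**Mass of the caps.** Let $I$ be the interval of level $j$ containing $\alpha$. By (11),

$$
g_x(\gamma(\alpha_I))\le l_j^2/2+3t_j\le4t_j.
$$

Conversely, every point of $S_x(4t_j)$ satisfies $z+D(\alpha')\le2t_j$. If three complete intervals of level $j$ lie between $I$ and $\alpha'$, the second and third contribute at least $t_j+2t_j$ to $D(\alpha')$. Thus $S_x(4t_j)\setminus A_j$ projects into at most seven intervals of level $j$, and

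$$
Q\big(S_x(4t_j)\setminus A_j\big)\le7\sum_{i>j}2^{i-j}\big(\min(l_{i-1},2t_j)^m+v_i\big)\le Kv_j.
$$

In the last step, the terms $v_i$ are summed by (9). For the other terms, use the bound $2t_j$ when $i\le p_j+1$, and $l_{i-1}\le\theta^{i-1-p_j}t_j$ otherwise.

Apply Lemma 6(ii) with $A=A_j$ and $A_0=\{\gamma(\alpha_I)\}$. For some constant $K_0>1$, it gives

$$
\mathscr R_{n,k}(x)\ge c\,l_jv_j\,n/k\qquad\text{whenever }K_0v_j\le k/n.
$$

Let $i$ be the least index with $K_0v_i\le k/n$. It exists by (9), and $i\ge1$ because $v_0=1$. From $k/n<K_0v_{i-1}$ and (10), we obtain

$$
\mathscr R_{n,k}(x)\ge c\,l_i\,(l_i/l_{i-1})^m\qquad(x\in E).
\tag{12}
$$

**Part (i).** Choose $s\in(0,1)$ with $\mu:=m(1+s)-s^2\ge m_\circ-\varepsilon$, and let $l_j=\theta^j$. Then $p_j=\lceil(1+s)j\rceil$ and $v_j\asymp l_j^\mu$. The index $i$ in (12) satisfies $l_i\ge c(k/n)^{1/\mu}$. Together with Lemma 6(i), this proves the claim.

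**Part (ii).** Choose $0<s_0<s<1$ with $\mu:=m(1+s_0)\ge2m-\varepsilon$. Let $l_{j+1}=\theta l_j$, except along a sparse sequence of *special* indices $j\ge1/s$, where $l_{j+1}=t_j$. Choose each special index $j$ so much larger than the previous one that

$$
2^{-j}\le l_j^{s_0}\qquad\text{and}\qquad\min_{1\le i\le j}l_i(l_i/l_{i-1})^m\ge\theta^ml_j.
$$

This is possible because, after the previous special index, $l_j$ is a fixed multiple of $2^{-j/s}$.

At a special index we have $p_j=j+1$, so $v_j=2t_j^m\le2l_j^\mu$. Take $n=\lfloor l_j^{-2-\mu}/(2K_0)\rfloor$.

- If $k\le l_j^{-2}$, Lemma 6(i) gives $\mathscr R_{n,k}(x)\ge cl_j$.
- If $k>l_j^{-2}$, then $k/n\ge K_0v_j$. The index $i$ in (12) is then at most $j$, and again $\mathscr R_{n,k}(x)\ge cl_j$.

Hence $\mathscr R_n^\star(x)\ge cn^{-1/(\mu+2)}$ along this sequence, for every $x\in E$. ∎

### A.5. Proof of Corollary 5

We have $0\le w_\infty-w_{\rm fact}\le G_k$, so (6) gives the first claim.

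By (5) and the strict inequalities assumed, there is $\delta>0$ with the following property. If $G_k\le\delta$, and $\hat r_1^{(k)}$ is within $\delta$ of its conditional mean given the inputs, then $\lambda^\star=1$ and $y_r=y_\infty$. By the Markov and Chebyshev inequalities, this event fails with probability $O((k/n)^{1/m}+k^{-1})$. On the event,

$$
\Delta\mathscr H-\Delta\mathscr H_\infty
=w_\infty\big(\hat r^{(k)}_{y_\infty}-r_\infty(y_\infty)\big)
+(w_{\rm fact}-w_\infty)\big(\hat r^{(k)}_{y_\infty}-p_{\rm LM}(y_\infty\mid x)\big).
$$

For $C=2$, the expectation of $|\hat r^{(k)}_{y_\infty}-r_\infty(y_\infty)|$ is $\mathscr R_{n,k}(x)$. All the quantities involved are bounded, so taking absolute values and expectations completes the proof. ∎
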